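# A Threshold for Linear-Cost Message Passing Algorithms for MLS-2LIN Problem

Claude

*Autonomous unpublished manuscript*

We consider planted systems of perturbed 2LIN-equations with equation probability $d/n$ and perturbation probability $q$, for constants $d>1$ and $q<1/2$. We study anonymous message passing algorithms that use $n^{o(1)}$ rounds and $o(\log n)$-bit messages, and in which the average variable transmits $O(1)$ times. We prove that $d(1-2q)^4=1$ is the threshold for such algorithms to find an assignment correlated with the planted solution. In particular, the majority vote algorithm of Watanabe, run for $n^{o(1)}$ rounds, fails whenever $d(1-2q)^4<1$, although its spectral variant works as soon as $d(1-2q)^2$ is large.

## 1 Introduction

An instance of MLS-2LIN problem is a random system of equations $x_ix_j=\pm1$. Each pair of variables receives an equation with probability $p=d/n$. Its right-hand side is computed from a planted solution and then flipped with probability $q$. We write $\theta=1-2q$.

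Watanabe [Wat11] considered a simple algorithm **Alg_2LIN** for this problem. It gives a value to one variable and then repeats parallel majority votes for $10\log n$ rounds. What is analyzed there is a variant **AlgS_2LIN**, in which the majority is replaced with a sum. Theorem 1 of [Wat11] shows that this variant gets close to the planted solution when $d\theta^2$ is a large constant (condition (C2) there). The positive result for MLS-3LIN problem in that paper rests on this theorem. We ask whether the theorem can be extended to **Alg_2LIN** itself.

We show that it cannot, and the reason applies to a large class of algorithms. Under majority votes, the average variable has something new to report only $O(1)$ times, however long the execution is. We say that such an algorithm has *linear cost*. For anonymous algorithms with $n^{o(1)}$ rounds and $o(\log n)$-bit messages, we prove the following.

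- If $d\theta^4<1$, then every linear-cost algorithm has vanishing correlation with the planted solution. This holds even if $o(n)$ variables, fixed in advance, are told their planted values (Theorem 1).
- If $d\theta^4>1$, then some linear-cost algorithm achieves constant correlation with no such help (Theorem 2).

Thus, for small $\theta$, there is a wide range $O(\theta^{-2})\le d<\theta^{-4}$ in which **AlgS_2LIN** works and **Alg_2LIN** does no better than guessing. We do not determine the behavior of **Alg_2LIN** for $d\theta^4\ge1$, and our lower bound on the cost is only $\omega(n)$.

With no limit on the cost, the threshold is $d\theta^2=1$ [LMX15, SKLZ15]. Algorithms with boundedly many rounds fail for locality reasons (see [KMS16] for the block model), but locality says nothing once the number of rounds exceeds the diameter. Majority dynamics has been studied on trees [KM11] and on random graphs [BCOTT16], with recent work on graphs of growing degree [DJW26, GS26]. To our knowledge, neither the failure of **Alg_2LIN** above $d\theta^2=1$ nor a threshold for linear cost has been shown before.

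We use several known ideas. The cost of majority votes is bounded by the potential function of [GO80]. Our local description of an execution is an approximate form of the dynamic cavity equations [KM11, LRW23]. It is proved by rematching edges with equal message histories, as in [CLR21]. Our algorithm uses collisions between small search trees, in the spirit of [GR99], and the second moment calculation for broadcasting on trees [EKPS00]. The main new step is a fourth moment inequality. It shows that a long period of low activity cannot create information when $d\theta^4<1$.

## 2 Preliminaries

By "w.h.p." we mean with probability $1-o(1)$ as $n\to\infty$. Implicit constants may depend on $d$ and $\theta$. We put $\mathrm{sgn}(0)=0$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 MLS-2LIN Problem and its Planted Solution Model

Fix $d>1$ and $0<\theta\le1$. The planted solution $\boldsymbol v$ is uniform in $\{-1,+1\}^n$. The equations form a graph $G\sim G(n,d/n)$ on the variables. An edge $ij$ has the right-hand side $A_{ij}=v_iv_j\xi_{ij}$, where the $\xi_{ij}$ are independent signs with mean $\theta$. For nonedges, $A_{ij}=0$. The *overlap* of an output $\boldsymbol x\in\{-1,0,+1\}^n$ is $|\langle\boldsymbol x,\boldsymbol v\rangle|/n$.

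Each edge gives two directed edges, and $\operatorname{avg}$ denotes the average over all directed edges. A *walk* always means a nonbacktracking walk.

### 2.2 Basic Properties

A *GW tree* is a Galton–Watson tree with offspring distribution Poisson$(d)$. We use the following standard facts; see, e.g., [BLM18] for neighborhood growth. They also hold for the multigraph of Section 4.1.

**(G1)** If $Z_k$ is the size of generation $k$ of a GW tree, then each moment of $Z_k/d^k$ is bounded uniformly in $k$. W.h.p. every sphere of every radius $k$ in $G$ has at most $d^k\ln^2n$ vertices.

**(G2)** Consider a function of the bounded-radius neighborhood of a directed edge that is polynomially bounded in the size of that neighborhood. Its average converges in probability to its expectation on two GW trees joined by an edge. Applying this to its square, we see that its sum over any $o(n)$ directed edges is $o(n)$.

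**(G3)** For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. every set of $k\le\delta n$ vertices spans at most $(1+\varepsilon)k$ edges.

We also use two published inequalities.

**Burkholder's inequality** [Bur88]. Let $f,g$ be Hilbert space valued martingales for the same filtration, both starting at $0$. If every increment satisfies $\|\Delta g\|\le\|\Delta f\|$, then $\mathrm E\|g_t\|^4\le3^4\,\mathrm E\|f_t\|^4$.

**Matrix Bernstein inequality** [Tro12]. Let $X_k$ be independent centered symmetric matrices of dimension at most $n$ and norm $O(1)$. Then w.h.p.
$$\Big\|\sum_k X_k\Big\|=O\Big(\Big\|\sum_k\mathrm EX_k^2\Big\|^{1/2}\sqrt{\ln n}+\ln n\Big).$$

## 3 Message Passing Algorithms

Each variable has one *port* for each of its equations. The ports are numbered in random order, and the variable sees the sign $A_{ij}$ at each port. It does not see its own index or those of its neighbors. Some variables, fixed in advance, may be *seeds*, which also see their planted values.

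In each of $T$ rounds, each variable sends through each port either a *message* from an alphabet $\Sigma$ or a blank. Its *view* consists of its initial information and all symbols that it has sent and received, blanks included. Its next symbols, and finally its output in $\{-1,0,+1\}$, are drawn with fresh private randomness from a distribution determined by its view. This rule is arbitrary and may depend on $n$, $d$ and $\theta$.

We call an algorithm *admissible* if $T|\Sigma|=n^{o(1)}$ and there are $o(n)$ seeds. A variable *transmits* in a round if it sends at least one message. The *cost* of an execution is the total number of transmissions. Note that silence is free, although it may carry information.

Algorithm **Alg_2LIN** starts with $x_1(0)=\pm1$ and $x_i(0)=0$ for $i>1$, and iterates
$$x_i(t+1)=\mathrm{sgn}\Big(\sum_jA_{ij}x_j(t)\Big).\tag{1}$$
The two choices of $x_1(0)$ give opposite executions, so we may regard variable 1 as a seed with $x_1(0)=v_1$. The early exit at a fixed point in [Wat11] does not affect the output.

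**Proposition 1** *On an instance with $m$ equations, any number of steps of (1), from any $\boldsymbol x(0)\in\{-1,0,+1\}^n$, can be executed with $|\Sigma|=3$ and cost at most $4m+4n$.*

**Proof.** Variable $i$ announces $x_i(t)$ only if $t\le1$ or $x_i(t)\ne x_i(t-2)$. Its neighbors can infer all its other values.

Put $\boldsymbol y(t)=A\boldsymbol x(t)$ and $\Psi(t)=\sum_i|y_i(t)|=\langle\boldsymbol x(t+1),A\boldsymbol x(t)\rangle$. Then $0\le\Psi(t)\le2m$, and by the symmetry of $A$,
$$\Psi(t)-\Psi(t-1)=\sum_i\big(x_i(t+1)-x_i(t-1)\big)y_i(t).$$
Each term is nonnegative. It is at least 1 if $x_i(t+1)$ is nonzero and differs from $x_i(t-1)$. Hence there are at most $2m$ changes to nonzero values.

For a given variable and parity of $t$, a change to zero is either the first change or follows a change to a nonzero value. So there are at most $2m+2n$ of these. The first two rounds cost at most $2n$. $\square$

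## 4 Analysis of Linear-Cost Algorithms below the Threshold

Our lower bound is stated as follows.

**Theorem 1** *Let $d>1$ and $d\theta^4<1$. For every admissible algorithm and all constants $C,\varepsilon>0$, the probability that the cost is at most $Cn$ and the overlap is at least $\varepsilon$ is $o(1)$.*

Together with Proposition 1, this gives the result for majority votes.

**Corollary 1** *Let $d>1$, $d\theta^4<1$ and $\mathrm{MAXSTEP}=n^{o(1)}$. Then w.h.p. the output of* **Alg_2LIN** *has overlap $o(1)$. The same holds if all variables start with independent uniform signs, or if the variables whose degree exceeds a fixed bound are removed first.*

The threshold arises as follows. A squared bias is multiplied by $\theta^2$ when it crosses an edge, and walks multiply at rate $d$. But a subgraph with few vertices is nearly a forest. A walk in a forest first goes toward a root and then away from it, and this reduces the effective rate to $\sqrt d$. So a period of low activity should be useless when $\theta^2\sqrt d<1$.

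### 4.1 Modification of the Algorithm ⇒ Types and Biases

We make three changes for the analysis.

First, we replace $G$ with a multigraph. It has a Poisson number of edges with mean $n^2p/(2(1-p))$, and each edge has two independent uniform endpoints. Given the degrees, its ports are paired uniformly. It is simple with probability bounded away from zero, and conditioned on this it is $G(n,p)$. So it suffices to prove Theorem 1 for the multigraph.

Secondly, we add $K$ initial rounds, where $K=K(n)\to\infty$ sufficiently slowly. In round $k\le K$, variable $j$ sends through each port the shape of the tree of walks of length at most $k$ that leave $j$ by its other ports. This shape is computed from the messages of the previous round. If it has more than $\ln\ln n$ nodes, then $j$ sends "large" instead. Only $o(n)$ edges ever carry "large".

Thirdly, we add a last round in which each variable announces its output. We still write $T$ and $\Sigma$ for the new parameters, and $T|\Sigma|=n^{o(1)}$ still holds.

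The *type* $\tau_t(e)$ of a directed edge $e=(j\to i)$ consists of $A_e$, the symbols sent on it by $j$ up to round $t$, and those sent by $i$. Its *bias* is
$$\beta_t(e)=\text{the mean of }\ v_{j'}-\theta A_{e'}v_{i'}\ \text{ over all }e'=(j'\to i')\text{ with }\tau_t(e')=\tau_t(e).$$
Thus $|\beta_t|\le2$. We say that time $t$ is *unbiased* if $\operatorname{avg}|\beta_t|=o(1)$.

All probabilistic estimates below hold w.h.p. with deterministic error bounds. For the countably many uses of (G2), this follows by diagonalization. We fix any sequence of outcomes, one for each $n$, that satisfy these estimates and in which the original algorithm has cost at most $Cn$. The symbol $o(1)$ refers to this sequence, and times may depend on $n$. We must show that the overlap is $o(1)$.

### 4.2 Fourth Moment Analysis

The proofs of Lemmas 1–4 are given in Appendix A.

**Lemma 1** *Time $K$ is unbiased.*

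Let $r\ge1$ be a constant, chosen below. An *$r$-walk* from $b$ to $e$ is a walk of directed edges $(e_0,\dots,e_r)$ with $e_0=b$ and $e_r=e$. For a function $u$ on directed edges, let $(Pu)_e$ be the sum of $u_{e_0}$ over all $r$-walks ending at $e$.

**Lemma 2** *There is a constant $c_1$, depending only on $\theta$, such that the following hold whenever time $s$ is unbiased.*

*(1) Time $s+1$ is unbiased.*

*(2) Let $t\ge s$, and let $w_e\ge0$ be a function of $\tau_s(e)$ that is bounded uniformly in $n$. Then*
$$\operatorname{avg}\big[w\beta_t^4\big]\le c_1\theta^{4r}\operatorname{avg}\big[w\,(P\beta_t^2)^2\big]+o(1).$$

Next we bound $P$. Since the degrees are unbounded, we need local correction factors. Let $Z_k(x)$ be the number of walks with $k$ edges starting at the vertex $x$. Define
$$g_b=\max\big(\{1\}\cup\{Z_k(x)/d^k:\ k\le r+1,\ x\text{ lies on an }r\text{-walk from }b\}\big).$$

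**Lemma 3** *There is $\eta_0=\eta_0(d,r)>0$ such that the following hold for all $u\ge0$.*

*(1) $\|Pu\|^2\le d^{2r}\sum_bg_b^2u_b^2$.*

*(2) If $u$ is supported on at most $\eta_0n$ directed edges, then $\|Pu\|^2\le(r+3)^2d^{r+1}\sum_bg_b^3u_b^2$.*

To iterate these bounds, we define weights by $w^{(0)}=1$ and
$$w_b^{(h+1)}=g_b^3\max\{w_e^{(h)}:\text{there is an }r\text{-walk from }b\text{ to }e\},$$
where an empty maximum is $0$.

**Lemma 4** *For every $\varepsilon>0$ and every sufficiently large $r$, we have $\operatorname{avg}w^{(h)}\le d^{\varepsilon rh}+o(1)$ for each fixed $h$.*

Call a directed edge *active* in a period if a message crosses it, in either direction, during that period. The next lemma is the key step. It places no limit on the length of the period.

**Lemma 5** *If $d\theta^4<1$, then there is $\eta=\eta(d,\theta)>0$ with the following property. If time $s\ge K$ is unbiased and at most $\eta n$ directed edges are active in rounds $s+1,\dots,t$, then time $t$ is unbiased.*

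**Proof.** Put $X_h(t)=\operatorname{avg}[w^{(h)}\beta_t^4]$. By (G2) and Cauchy–Schwarz, $X_h(s)=o(1)$ for each fixed $h$.

The initial rounds make $w_e^{(h)}$ a function of $\tau_s(e)$, except on the edges that carried "large". Those edges contribute $o(1)$ by (G2). Truncating $w^{(h)}$ at a constant $L$ changes $X_h(t)$ by $O_{r,h}(1/L)$. So we may apply Lemma 2 (2) and then let $L\to\infty$, which gives
$$X_h(t)\le c_1\theta^{4r}\operatorname{avg}\big[w^{(h)}(P\beta_t^2)^2\big]+o(1).\tag{2}$$

Group the directed edges into classes by their types at time $s$. Call a class *busy* if more than a $\sqrt\eta$ fraction of it is active. Let $U$ consist of all active edges and all edges in busy classes. Then $|U|\le2\sqrt\eta\,n$.

Consider a class that is not busy, and let $f\le\sqrt\eta\le1/2$ be its active fraction. Its inactive edges have the same type at time $t$, and hence a common bias $\beta^\circ$. Let $\bar\beta$ be the mean of $\beta_t$ over its active edges. By the definition of bias, $\beta_s=(1-f)\beta^\circ+f\bar\beta$. Therefore
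$$(\beta^\circ)^4\le128\,(\beta_s^4+f^4\bar\beta^4).$$
We apply Jensen's inequality to $\bar\beta^4$, multiply by the weight of the class, and sum over its inactive edges. Summing over the classes gives
$$\operatorname{avg}\big[\mathbf 1_{U^c}\,w^{(h+1)}\beta_t^4\big]\le128\,\eta^{3/2}X_{h+1}(t)+o(1).\tag{3}$$

Now put $u_b=\beta_t(b)^2\,(w_b^{(h+1)}/g_b^3)^{1/2}$. The definition of the weights gives $w^{(h)}(P\beta_t^2)^2\le(Pu)^2$ pointwise. Choose $\eta$, depending on $r$, so that $2\sqrt\eta\le\eta_0$ and $128\,\eta^{3/2}d^{2r}\le1$. Apply Lemma 3 (2) to $u\mathbf 1_U$, and apply Lemma 3 (1) and (3) to $u\mathbf 1_{U^c}$. Then (2) becomes
$$X_h(t)\le\gamma X_{h+1}(t)+o(1),\qquad\gamma=4c_1d\,(r+3)^2(d\theta^4)^r.$$

Take $\varepsilon>0$ with $d^{1+\varepsilon}\theta^4<1$. Then take $r$ so large that Lemma 4 applies and $\gamma d^{\varepsilon r}\le1/2$. For each fixed $h$ we obtain
$$X_0(t)\le\gamma^hX_h(t)+o(1)\le16\cdot2^{-h}+o(1).$$
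Since $h$ is arbitrary, $X_0(t)=o(1)$. $\square$

**Proof of Theorem 1.** By (G2) and Cauchy–Schwarz, there is a constant $\eta'>0$ such that any $\eta'n$ variables meet at most $\eta n$ directed edges.

Start from the unbiased time $s=K$. Let $t\le T$ be the last time such that rounds $s+1,\dots,t$ contain at most $\eta'n$ transmissions. By Lemma 5, time $t$ is unbiased. If $t<T$, then time $t+1$ is unbiased by Lemma 2 (1), and we repeat with $s=t+1$.

Each repetition consumes more than $\eta'n$ of the at most $(C+1)n$ transmissions after round $K$. So the number of repetitions is bounded, and time $T$ is unbiased.

For $e=(j\to i)$ we have
$$(1-\theta^2)v_j=(v_j-\theta A_ev_i)+\theta A_e(v_i-\theta A_ev_j).$$
Hence $\sum_{e=(j\to i)}F(\tau_T(e))\,v_j=o(n)$ for every function $F$ with $|F|\le1$. Except on $o(n)$ edges, the type determines $x_j/\deg(j)$, where $x_j$ is the output of $j$. Taking this as $F$ shows that the nonisolated variables contribute $o(n)$ to $\langle\boldsymbol x,\boldsymbol v\rangle$.

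The outputs of isolated nonseed variables are independent of $\boldsymbol v$. So the isolated variables also contribute $o(n)$ w.h.p. $\square$

## 5 Analysis of a Linear-Cost Algorithm above the Threshold

We now show that the constant 1 in Theorem 1 is best possible.

**Theorem 2** *Let $d\theta^4>1$. There are constants $C,\varepsilon>0$ and an admissible algorithm, with no seeds and $(\log n)^{O(1)}$ rounds, that w.h.p. has cost at most $Cn$ and overlap at least $\varepsilon$.*

The algorithm is stated in Figure 1. It runs the power method on a few small trees, and then passes the result through denser and denser sets of variables. Its parameters are as follows.

- $\rho$ is the least integer with $(d\theta^4)^\rho\ge\ln^{12}n$, and $\alpha=d^{-\rho}\ln^{-4}n$. Note that $d^\rho=(\ln n)^{O(1)}$.
- $\zeta$ is a constant with $d<\zeta<d^2\theta^4$.
- $L=\lceil\ln\ln n\rceil$ and $D=L(L+1)$.
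- $\nu=\alpha(d\theta)^{\rho+D}\zeta^{-D/2}$, and $\delta>0$ is a small constant.

---

**procedure AlgT_2LIN** ("T" for *trees*)

1. Each variable becomes a *root* with probability $\alpha$. Grow a breadth-first forest of depth $\rho$ from all roots together, breaking ties at random. Let $\mathcal L_u$ be the set of depth-$\rho$ vertices in the tree of $u$; we call them *leaves*. Let $\sigma_i$ be the product of the signs on the tree path to the leaf $i$.

2. Define $B_{uu'}=\sum_{i\in\mathcal L_u,\,j\in\mathcal L_{u'}}\sigma_iA_{ij}\sigma_j$. Each root $u$ draws a uniform integer $y^0_u\in[-n,n]$. Compute $\boldsymbol y=B^{\lceil\ln n\rceil}\boldsymbol y^0$.

3. Let $G'$ be the graph induced outside the forest. Each $i\in G'$ computes $h_i=\sum_u\sum_{j\in\mathcal L_u}A_{ij}\sigma_j\,\mathrm{sgn}(y_u)$.

4. For $0\le k\le L$, each variable of $G'$ joins a set $S_k$ independently with probability $\zeta^{-k}$. Each $i\in G'$ computes
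$$W_i=\sum A_{i_0i_1}\cdots A_{i_{D-1}i_D}\,h_{i_D},$$
where the sum is over the walks in $G'$ with $i_0=i$ and $i_{k(k+1)}\in S_k$ for all $k$.

5. Each $i\in G'$ outputs a random sign whose mean is $\delta W_i/\nu$ clipped to $[-1,1]$. The other variables output $0$.

**Figure 1.** A linear-cost algorithm for $d\theta^4>1$

---

**Proof.** We first bound the cost. We use the standard fact that a sum over the vertices of a polynomially bounded statistic of radius $(\ln\ln n)^{O(1)}$ has variance $n^{1+o(1)}$. It follows from the Efron–Stein inequality and the moment bounds for neighborhoods.

The forest has $O(\alpha d^\rho n)=O(n/\ln^4n)$ vertices w.h.p. To multiply by $B$, we pass values down the trees, exchange them between leaves, and add them on the way up. All integers have $O(\ln^2n)$ bits and are sent bit by bit. Each forest vertex thus transmits $O(\ln^3n)$ times, and Steps 1–3 cost $o(n)$.

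Step 4 uses the nonbacktracking recursion, in which a variable sends through each port the signed sum of the values received at its other ports. We divide it into stages $k=L,\dots,1$. Stage $k$ takes $2k$ rounds and carries values from $S_k$ to $S_{k-1}$.

A walk contributing to this stage stays within distance $k$ of $S_k\cup S_{k-1}$. These vertices are identified by flooding, and all others remain silent. Their expected number is $O(n(d/\zeta)^k)$, and each transmits $O(k)$ times. Since $\zeta>d$, the total cost is $O(n)$ w.h.p. The maximum degree is at most $\ln n$ w.h.p., so the values are integers of size at most $(\ln n)^{D+1}=n^{o(1)}$.

Next we bound the overlap. The algorithm commutes in distribution with changing the signs of variables, so we may assume $\boldsymbol v=\mathbf 1$.

*Step 1.* Put $z_u=\sum_{i\in\mathcal L_u}\sigma_i$. Since $\alpha d^\rho\to0$, a variable is a leaf with probability $(1+o(1))\alpha d^\rho$. Hence $\sum_uz_u$ has mean $(1+o(1))\alpha n(d\theta)^\rho$. Counting pairs of paths by the number $k$ of edges that they share gives
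$$\mathrm E\|\boldsymbol z\|^2\le\alpha n\sum_{k=0}^{\rho}d^k(d\theta)^{2(\rho-k)}=O\big(\alpha n(d\theta)^{2\rho}\big).$$
There are $(1+o(1))\alpha n$ roots. By concentration and Cauchy–Schwarz, w.h.p.
$$\|\boldsymbol z\|_1=\Theta\big(\alpha n(d\theta)^\rho\big),\qquad\|\boldsymbol z\|^2=\Theta\big(\alpha n(d\theta)^{2\rho}\big).\tag{4}$$

*Step 2.* Step 1 examines only pairs with an endpoint at depth less than $\rho$. So, given Step 1, the entries $A_{ij}$ between leaves are independent with their original distribution. Thus
$$\mathrm EB=p\theta\big(\boldsymbol z\boldsymbol z^{\mathrm T}-\mathrm{diag}(|\mathcal L_u|)\big).$$
The variance parameter in the matrix Bernstein inequality is $O(p\max_u|\mathcal L_u|\sum_u|\mathcal L_u|)$, which is $O(\alpha d^{2\rho}\ln^2n)$ by (G1). Therefore w.h.p.
$$\frac{\|B-p\theta\boldsymbol z\boldsymbol z^{\mathrm T}\|}{p\theta\|\boldsymbol z\|^2}=O\!\left(\frac{\sqrt\alpha\,d^\rho\ln^2n}{\alpha(d\theta)^{2\rho}}\right)=O\!\left(\frac{\ln^4n}{(d\theta^4)^{\rho/2}}\right)=O(\ln^{-2}n).$$

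So the first unit eigenvector of $B$ is within $o(1)$ of $\pm\boldsymbol z/\|\boldsymbol z\|$. Its inner product with $\boldsymbol y^0$ is w.h.p. at least $1/(2\sqrt n)$ in absolute value, as we see by varying the entry of $\boldsymbol y^0$ at the largest coordinate of the eigenvector. Hence $\boldsymbol y/\|\boldsymbol y\|$ is also within $o(1)$ of $\pm\boldsymbol z/\|\boldsymbol z\|$. By (4) and Cauchy–Schwarz,
$$\Big|\sum_u\mathrm{sgn}(y_u)z_u\Big|=(1-o(1))\|\boldsymbol z\|_1.$$

*Step 3.* Condition on Steps 1 and 2. The $h_i$ are then independent, identically distributed, and independent of $G'$. Their mean is $\mu=p\theta\sum_u\mathrm{sgn}(y_u)z_u$. So $|\mu|=\Theta(\alpha(d\theta)^\rho)\ge(\ln n)^{-O(1)}$, and $\mathrm Eh_i^2\le1$. The graph $G'$ is a fresh instance with average degree $d'=d(1-O(\ln^{-4}n))$.

*Step 4.* The depth-$D$ neighborhoods of two given vertices of $G'$ can be coupled w.h.p. with independent Poisson$(d')$ trees. Let $W$ be the value at the root of such a tree. Then
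$$\mathrm EW=\mu(d'\theta)^D\zeta^{-D/2},\qquad\text{so}\qquad|\mathrm EW|=\Theta(\nu).$$

Let $\pi_t=\zeta^{-k}$ if $t=k(k+1)$, and let $\pi_t=1$ otherwise. Let $R_t$ be the ratio of the second moment to the squared mean for the value at depth $t$. The compound Poisson formula gives
$$R_t=\frac1{\pi_t}\Big(1+\frac{R_{t+1}}{d'\theta^2}\Big),\qquad R_D\le\frac1{\pi_D\,\mu^2}.$$
Put $\lambda=\sqrt\zeta/(d'\theta^2)$, which is bounded away from 1 from below. Since $\prod_{t'\le t}\pi_{t'}\ge\zeta^{-t/2}$, we get
$$R_0\le\sum_{t<D}\lambda^t+\mu^{-2}\lambda^D=O(1).$$

*Step 5.* Clipping changes a number $y$ by at most $y^2$. So the mean output has absolute value at least $\Omega(\delta)-O(\delta^2)$, which is a positive constant for small $\delta$. The outputs are bounded, and any two are asymptotically independent. Chebyshev's inequality finishes the proof. $\square$

## References

[BCOTT16] I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz, and L.-Y. Tan, Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs, *Stochastic Process. Appl.* 126, 2016.

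[BLM18] C. Bordenave, M. Lelarge, and L. Massoulié, Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs, *Ann. Probab.* 46, 2018.

[Bur88] D.L. Burkholder, Sharp inequalities for martingales and stochastic integrals, *Astérisque* 157–158, 1988.

[CLR21] O. Cooley, J. Lee, and J.B. Ravelomanana, Warning propagation: stability and subcriticality, preprint, 2021.

[DJW26] I. Dumitriu, M. Ju, and H.-X. Wang, Majority dynamics on assortative sparse stochastic block models, arXiv:2607.24652, 2026.

[EKPS00] W. Evans, C. Kenyon, Y. Peres, and L.J. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* 10, 2000.

[GO80] E. Goles and J. Olivos, Periodic behaviour of generalized threshold functions, *Discrete Math.* 30, 1980.

[GR99] O. Goldreich and D. Ron, A sublinear bipartiteness tester for bounded degree graphs, *Combinatorica* 19, 1999.

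[GS26] G. Goel and A. Sah, Majority dynamics on sparse random graphs, arXiv:2609.14957, 2026.

[KM11] Y. Kanoria and A. Montanari, Majority dynamics on trees and the dynamic cavity method, *Ann. Appl. Probab.* 21, 2011.

[KMS16] V. Kanade, E. Mossel, and T. Schramm, Global and local information in clustering labeled block models, *IEEE Trans. Inform. Theory* 62, 2016.

[LMX15] M. Lelarge, L. Massoulié, and J. Xu, Reconstruction in the labelled stochastic block model, *IEEE Trans. Network Sci. Eng.* 2, 2015.

[LRW23] D. Lacker, K. Ramanan, and R. Wu, Marginal dynamics of interacting diffusions on unimodular Galton–Watson trees, *Probab. Theory Related Fields* 187, 2023.

[SKLZ15] A. Saade, F. Krzakala, M. Lelarge, and L. Zdeborová, Spectral detection in the censored block model, in *Proc. ISIT'15*, 2015.

[Tro12] J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12, 2012.

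[Wat11] O. Watanabe, Message passing algorithms for MLS-3LIN problem, Research Report C-276, Dept. of Math. and Comp. Sci., Tokyo Inst. of Tech., 2011.

## Appendix A: Proof of Lemmas

We identify a directed edge with the port from which it leaves. Planted values are called *labels*.

**Proof of Lemma 1.** Condition on the unsigned multigraph, which determines the messages in the first $K$ rounds. Fix one of the $n^{o(1)}$ possible types, and sum $v_j-\theta A_ev_i$ over the edges of that type.

Each edge's contribution has mean zero, by the symmetry $\boldsymbol v\to-\boldsymbol v$. The contributions of disjoint edges are independent. So the variance is $O(\sum_i\deg(i)^2)=O(n)$. Summing over the types, the conditional mean of $\operatorname{avg}|\beta_K|$ is at most $n^{-1/2+o(1)}$, and Markov's inequality applies. $\square$

For Lemma 2 we need a local description of the execution. Let $\kappa(\sigma\mid\tau,y)$ be the fraction, among the ports with type $\tau$ and own label $y$, that send the symbol $\sigma$ in the next round. If there is no such port, let $\kappa$ choose the blank.

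Given $\kappa$, we define a *tree model* $\Phi$. Take an edge $e=(j\to i)$ and grow a GW tree of depth $r$ from $j$. Choose port numbers, labels and signs as in the planted model. The vertex $i$ and the vertices at depth $r$ are *boundary* vertices, and the others are *interior* vertices.

Interior vertices follow the algorithm as nonseeds. A boundary vertex with label $y$, whose only port has type $\tau$, draws its next symbol from $\kappa(\cdot\mid\tau,y)$.

The *pattern* at time $t$ is this tree with its labels, its interior port numbers, and the types of its edges. Each directed edge of the multigraph has a pattern defined in the same way, provided that its interior vertices are distinct. Otherwise we give it a special pattern.

**Lemma A.1** *W.h.p., if the cost is at most $Cn$, then the empirical distribution of the patterns at time $T$ is within total variation distance $o(1)$ of $\Phi$.*

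**Proof.** Call a type *light* if it contains at most $K$ messages after round $K$. Call a pattern *light* if its types are light and its interior vertices are distinct nonseeds of degree at most $K$. The number of light types and patterns, over all times, is at most
$$(2T|\Sigma|)^{O(K^{r+2})}=n^{o(1)},$$
since $K$ grows slowly. Each vertex is interior to $n^{o(1)}$ occurrences of light patterns. Let $N(\pi)$ be the number of directed edges with pattern $\pi$.

We claim that w.h.p., for all light patterns $\pi$ and all their light one-round extensions $\pi'$,
$$|N(\pi')-N(\pi)\,\Phi(\pi'\mid\pi)|\le n^{0.9}.\tag{5}$$
Condition on the degrees, which sum to $O(n)$ w.h.p., and fix a round $t+1$. Each concentration estimate below fails with probability $\exp(-n^{\Omega(1)})$, so a union bound applies.

*Sending.* Given the past, the variables draw their symbols independently. Let $\pi^+$ be $\pi$ extended by the symbols that its interior vertices send in $\pi'$. The bounded differences inequality gives $|N(\pi^+)-N(\pi)\Phi(\pi^+\mid\pi)|\le n^{0.6}$.

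*The law of the pairing.* Condition on $\boldsymbol v$, all views at time $t$, and all symbols sent in round $t+1$, but not on the pairing. Call a pairing consistent if it joins each port to one of the reversed type. Every consistent pairing produces these same views. So its conditional probability is proportional to $\prod_{e}(1+\theta A_ev_iv_j)$.

This law is invariant under permuting ports that have the same type $\tau$ and the same own label $y$. Those among them whose partner has label $y'$ therefore form a uniform subset of its size. Call this subset the *class* $(\tau,y,y')$. By the hypergeometric tail bound, for light $\tau$, the number of its members that send $\sigma$ is its size times $\kappa(\sigma\mid\tau,y)$, up to an error of $n^{0.6}$.

*Receiving.* Now condition also on the partner label of every port. The pairing is then uniform between each class and its reverse, independently for different pairs of classes. A class that is its own reverse is paired uniformly within itself.

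Switching two pairs changes $N(\pi^+)$ and $N(\pi')$ by $n^{o(1)}$. By Azuma's inequality for pairings, both counts are within $n^{0.6}$ of their conditional means.

If some boundary port of $\pi$ belongs to a class of size less than $n^{0.8}$, then both counts are at most $n^{0.8+o(1)}$. Otherwise, fix a directed edge, expose the pairs between its interior vertices, and suppose that they give $\pi^+$. The $n^{o(1)}$ boundary ports are then sampled without replacement from classes of size at least $n^{0.8}$. So the probability that they send the required symbols is the product of the corresponding values of $\kappa$, up to $n^{-0.2+o(1)}$. Summing over the directed edges proves (5).

Let $\pi$ be a light pattern at time $T$, and let $\pi_0$ be its part at time 0. Iterating (5) gives
$$|N(\pi)-N(\pi_0)\Phi(\pi\mid\pi_0)|\le Tn^{0.9}.$$
These errors sum to $o(n)$ over all light $\pi$. The empirical law at time 0 converges to that of $\Phi$ by local convergence. So the two distributions agree on light patterns up to a total error of $o(1)$.

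Finally, at most $2(C+1)n/K=o(n)$ variables transmit more than $K/2$ times after round $K$. There are also only $o(n)$ seeds, vertices of degree above $K$, and vertices on cycles of bounded length. By (G2), light patterns have empirical mass $1-o(1)$. The lemma follows. $\square$

We use Lemma A.1 in two ways. First, if two laws are within total variation distance $o(1)$, then the corresponding conditional means of a bounded variable differ by $o(1)$ in $L^1$. So $\beta_t$ may be replaced with the conditional mean under $\Phi$. Secondly, a function bounded by a polynomial in the size of the pattern has the same mean under both laws, up to $o(1)$, by (G1) and (G2).

**Proof of Lemma 2.** For a type $\tau$, let $\Lambda_y(\tau)$ be the product, over its rounds, of the probabilities that $\kappa(\cdot\mid\cdot,y)$ assigns to the sender's symbols. For a directed edge $b$ of type $\tau$ at time $t$, put
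$$\ell_t(b)=\frac{\Lambda_+(\tau)-\Lambda_-(\tau)}{\Lambda_+(\tau)+\Lambda_-(\tau)}.$$

Let $\mathcal F_t$ be the pattern at time $t$ without its labels. Interior vertices do not see labels. So under $\Phi$, given $\mathcal F_t$, the law of the labels is proportional to
$$\prod_{\text{edges }kk'}(1+\theta A_{kk'}v_kv_{k'})\prod_{\text{boundary }k}\big(1+\ell_t(k\to k')\,v_k\big).\tag{6}$$

Consider an edge $kk'$. Let $\mu$ and $\mu'$ be the means of $v_k$ and $v_{k'}$ when the factor of this edge is deleted from (6). Direct calculation gives
$$\mathrm E[v_k-\theta A_{kk'}v_{k'}\mid\mathcal F_t]=\frac{1-\theta^2}{1+\theta A_{kk'}\mu\mu'}\;\mu,\tag{7}$$
where the coefficient of $\mu$ lies in $[1-\theta,1+\theta]$. It also gives
$$\tfrac12\big|\mathrm E[v_{k'}\mid\mathcal F_t,v_k=1]-\mathrm E[v_{k'}\mid\mathcal F_t,v_k=-1]\big|=\frac{\theta(1-\mu'^2)}{1-\theta^2\mu'^2}\le\theta.\tag{8}$$

Apply (7) to the edge $i\to j$, for which $\mu=\ell_t(i\to j)$, and average given its type. Reversal preserves the empirical distribution of directed edges. So by Lemma A.1, the directed edges of the multigraph satisfy
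$$|\ell_t(b)|\le\frac{|\beta_t(b)|}{1-\theta}+\epsilon_b,\qquad0\le\epsilon_b\le1,\qquad\operatorname{avg}\epsilon=o(1).\tag{9}$$

Next apply (7) to $e=(j\to i)$, and write $M_t$ for the corresponding $\mu$. Jensen's inequality gives
$$\operatorname{avg}[w\beta_t^4]\le16\,\mathrm E_\Phi[wM_t^4]+o(1),\qquad\operatorname{avg}|\beta_{t+1}|\le2\,\mathrm E_\Phi|M_t|+o(1).\tag{10}$$
For the second bound, we add to $\mathcal F_t$ only the two symbols that cross $e$ in round $t+1$. These do not change $M_t$.

It remains to bound $M_t$. Let $\Phi'$ be the model in which $A_e$ is an independent uniform sign, and write $\mathrm E'$ for its expectation. The density of $\Phi$ with respect to $\Phi'$ is $1+\theta A_ev_iv_j\in[1-\theta,1+\theta]$.

Under $\Phi'$, reveal the symbols of each round one at a time. Consider the martingales
$$M=\mathrm E'[v_j\mid\mathcal F],\qquad Y_b=\mathrm E'[v_k-\theta A_bv_{k'}\mid\mathcal F],$$
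where $b=(k\to k')$ ranges over the edges leaving the vertices at depth $r$. They start at zero, $M$ equals $M_t$ at the end of round $t$, and $|Y_b|\le2|\ell(b)|$ by (7).

A symbol sent by $i$ or by an interior vertex changes none of these martingales. Suppose that a vertex $k$ at depth $r$ sends a symbol, and that the conditional mean of $v_k$ changes by $\Delta$. The conditional law of the other labels given $v_k$ does not change. The labels on the path from $k$ to $j$ form a Markov chain, so (8) gives
$$|\Delta M|\le\theta^r|\Delta|,\qquad|\Delta Y_b|\ge(1-\theta^2)|\Delta|.$$
Thus at every step the vector martingale $\boldsymbol Y=(Y_b)$ satisfies
$$|\Delta M|\le\frac{\theta^r}{1-\theta^2}\,\|\Delta\boldsymbol Y\|.\tag{11}$$

Since time $s$ is unbiased, (9), (G2) and Lemma A.1 give $\mathrm E'\|\boldsymbol Y_s\|^4=o(1)$. By (11) and Burkholder's inequality, $\mathrm E'M_s^4=o(1)$. With the second bound in (10), this proves part (1).

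For part (2), note that $w$ is $\mathcal F_s$-measurable. Apply Burkholder's inequality to $w^{1/4}(M-M_s)$ and $w^{1/4}(\boldsymbol Y-\boldsymbol Y_s)$, from time $s$ to time $t$. This gives
$$\mathrm E'[wM_t^4]\le\Big(\frac{6\theta^r}{1-\theta^2}\Big)^4\,\mathrm E'\Big[w\Big(\sum_b\ell_t(b)^2\Big)^2\Big]+o(1).$$
Passing from $\Phi'$ to $\Phi$ costs a factor that depends only on $\theta$. By Lemma A.1, the last expectation under $\Phi$ is $\operatorname{avg}[w(P\ell_t^2)^2]+o(1)$. Now (9), (G2) and (10) prove part (2), with $c_1$ independent of $r$. $\square$

**Proof of Lemma 3.** (1) At most $g_bd^r$ of the $r$-walks start at $b$. If one of them ends at $e$, then at most $g_bd^r$ of the $r$-walks end at $e$. Apply Cauchy–Schwarz to each $(Pu)_e$ and sum over $e$.

(2) Let $H_b$ be the set of undirected edges on the $r$-walks from $b$, so that $|H_b|\le(r+1)d^rg_b$. Let $H$ be the union of the $H_b$ over the support of $u$. By (G2) and Cauchy–Schwarz, $|H|=O_r(\sqrt{\eta_0}\,n)$.

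Put $\varepsilon=1/((r+1)d^{3r})$. For small $\eta_0$, (G3) shows that every subgraph of $H$ has at most $1+\varepsilon$ times as many edges as vertices.

Consider the bicircular matroid on $H$, whose independent sets are the edge sets with at most one cycle in each component. Every $H'\subseteq H$ has rank at least $|H'|/(1+\varepsilon)$. Give each edge $f$ the weight $\sum_{b:f\in H_b}g_b^2u_b^2$. The greedy basis $F$ contains a basis of each upper level set of the weights. Hence $F$ misses at most an $\varepsilon$ fraction of the total weight.

Write $u=u'+u''$, where $u'$ is the restriction of $u$ to those $b$ with $H_b\subseteq F$. By part (1),
$$\|Pu''\|^2\le d^{2r}\,\varepsilon\sum_b|H_b|\,g_b^2u_b^2\le\sum_bg_b^3u_b^2.$$

Orient $F$ so that every vertex has out-degree at most one. Once a walk in $F$ moves against the orientation, it must continue to do so, since it cannot backtrack. So $Pu'=\sum_{k=0}^{r+1}P_ku'$, where $P_k$ counts the $r$-walks in $F$ whose first $k$ edges, and no others, follow the orientation.

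Given the first edge $b$, the first $k$ edges of such a walk are determined. So there are at most $g_bd^{r+1-k}$ of these walks from $b$. Given the last edge, the last $r+1-k$ edges are determined. So at most $g_bd^k$ of these walks end there, where $b$ is the first edge of any one of them.

Cauchy–Schwarz now gives $\|P_ku'\|^2\le d^{r+1}\sum_bg_b^2u_b^2$. The triangle inequality over these $r+2$ terms and $Pu''$ proves the claim. $\square$

**Proof of Lemma 4.** By (G2), it suffices to bound $\mathrm Ew_b^{(h)}$ when $b$ joins two GW trees. By definition, $w_b^{(h)}$ is the maximum of $\prod_{l<h}g_{e_{lr}}^3$ over the walks $(e_0,\dots,e_{rh})$ from $b$. For an integer $k\ge1$, we bound the $k$th power of this maximum by the sum over the walks. This gives
$$\mathrm E\big(w_b^{(h)}\big)^k\le d^{rh}\;\mathrm E^*\prod_{l<h}g_{e_{lr}}^{3k},$$
where $\mathrm E^*$ refers to a fixed path with an independent GW tree attached to each of its vertices.

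The factor $g_{e_{lr}}$ depends only on the trees attached within distance $2r+2$ of the head of $e_{lr}$. So factors whose indices $l$ are congruent modulo 10 are independent. By Hölder's inequality, the last expectation is at most $\prod_{l<h}(\mathrm E^*g_{e_{lr}}^{30k})^{1/10}$.

To bound $\mathrm E^*g^{30k}$, we replace the maximum in the definition of $g$ with a sum. The expected number of relevant vertices $x$ is $O(d^r)$. Fixing $x$ adds a branch to the fixed path, again with independent GW trees attached to its vertices.

The path and this branch together have at most two vertices at each distance from $x$. By (G1) and Minkowski's inequality, the $30k$th moment of $Z_{k'}(x)/d^{k'}$ is therefore bounded uniformly in $k'$. Hence $\mathrm E^*g^{30k}\le C_k\,r\,d^r$ for some $C_k\ge1$ independent of $r$ and $h$. We conclude that
$$\mathrm Ew_b^{(h)}\le\big(C_k\,r\,d^{2r}\big)^{h/k}.$$
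Take $k>2/\varepsilon$, and then take $r$ sufficiently large. $\square$
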